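# DEPENDENT HYPOTHESES AND MODULAR UPDATING METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Johnson [4] showed that the independence assumptions behind the updating method of Duda, Hart, and Nilsson [1] forbid multiple updating among three or more exclusive, exhaustive hypotheses. This leaves open whether the fault lies with the assumptions, with the particular formula, or with the demand for exact answers. We show that it lies with modularity itself. We allow arbitrary dependence among the items of evidence, small errors, and any method in which further evidence cannot reverse the order of two beliefs about a hypothesis. We ask that the beliefs follow the posterior probabilities while many weak findings, arriving in random order, settle the hypotheses. This can be done with arbitrarily small error if and only if the prior distribution of the hypotheses is generated by a certain kind of coin-tossing procedure. In particular, it cannot be done for two hypotheses that are exclusive but not exhaustive, or for a hypothesis together with a strictly weaker one. If no two prior probabilities are equal or complementary, it can be done only for mutually independent hypotheses.

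## BACKGROUND

A rule-based inference system keeps one degree of belief for each hypothesis $H$ and revises it whenever a rule about $H$ fires. In the method of Duda, Hart, and Nilsson [1], each rule multiplies the odds on $H$ by a likelihood ratio. For two bodies of evidence $A$ and $C$, this amounts to

$$t(AC)=t(A)+t(C),\qquad\text{where}\quad t(A)=\log\frac{P(A\mid H)}{P(A\mid \overline H)}. \tag{1}$$

The formula is justified when the evidence is independent both given $H$ and given $\overline H$. Pednault, Zucker, and Muresan [2] asked what follows if both assumptions are made for each of $n>2$ exclusive, exhaustive hypotheses. Glymour [3] refuted their answer, and Johnson [4] found the right one: no hypothesis can then be updated by more than one item.

Johnson's theorem became part of a general case against modular reasoning. Heckerman [5, 6] obtained likelihood ratios from axioms for belief updates and related those axioms to conditional independence. Heckerman and Horvitz [7] combined this with Johnson's theorem to argue that uncertain rules are seldom modular. Schocken [8] found similar restrictions on MYCIN's original calculus.

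All of these arguments start from exact identities, either independence assumptions or algebraic axioms. A designer may decline them, choose any combining function, tune the weights to the domain, and accept approximate answers. Tuned systems have been studied experimentally [9], but we know of no theorem that says what they can achieve. We prove one here, for the situation in which multiple updating matters most: no single finding has much effect, but the findings together are decisive.

Here are the assumptions. The hypotheses $H_1,\dots,H_n$ are arbitrary events in a finite probability space. We write $h=(h_1,\dots,h_n)$ for their truth values, $\mu$ for the law of $h$, and $\pi_i=P(H_i)$, with $0<\pi_i<1$. The evidence consists of variables $E_1,\dots,E_m$, whose joint distribution with $h$ is unrestricted. A *finding* is a statement $E_j=e$. A *string* is a list of findings about distinct variables whose conjunction has positive probability. We let $p_i(A)$ be the probability of $H_i$ given the findings in the string $A$.

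An updating method for $H_i$ is a function $b_i$ from strings to $[0,1]$. It is *modular* if

$$b_i(A)<b_i(B)\quad\Longrightarrow\quad b_i(AC)\le b_i(BC) \tag{2}$$

whenever $AC$ and $BC$ are strings. This is a weak form of Heckerman's order-preservation axiom [5]. It holds for any method that keeps a state in a totally ordered set, lets each finding act on the state by a nondecreasing map, and reports a nondecreasing function of the state. Odds multiplication, certainty factors combined as in [5], maximum and minimum rules, and additive scores with any monotone link are all of this kind. The maps need not be continuous or commute, and they may be chosen with full knowledge of $P$.

The $m$ true findings are presented in a uniformly random order, chosen independently of everything else. Call the resulting string $X$, and let $X^k$ be its prefix of length $k$. We want the beliefs to be accurate, and the evidence to be gradual and conclusive:

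$$|b_i(X^k)-p_i(X^k)|\le\varepsilon\qquad(0\le k\le m), \tag{3}$$

$$|p_i(X^k)-p_i(X^{k-1})|\le\varepsilon\qquad(1\le k\le m), \tag{4}$$

$$|p_i(X)-h_i|\le\varepsilon. \tag{5}$$

Hypotheses, evidence, and modular methods form an *$\varepsilon$-system* if, with probability at least $1-\varepsilon$, conditions (3)–(5) hold for all $i$ and $k$. A law $\mu$ with all $\pi_i\in(0,1)$ is *attainable* if it is a limit of laws of $\varepsilon$-systems with $\varepsilon\to0$. The evidence and the methods may change freely with $\varepsilon$.

To describe the attainable laws, call $H_i$ and $\overline H_i$ *literals*, with priors $\pi_i$ and $1-\pi_i$. A *coin procedure* repeats the following step until every hypothesis is settled.

> Choose a nonempty set of literals that belong to distinct unsettled hypotheses and have a common prior $q$. Toss a coin with probability $q$ of heads. Declare the chosen literals all true on heads and all false on tails.

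Each choice may depend on earlier tosses. At every stage, an unsettled $H_i$ has conditional probability $\pi_i$. There are finitely many procedures, so the mixtures of their laws form a polytope $\mathcal C(\pi)$, whose members we call *coin-generated*. With equal priors, no negated literals, and no adaptivity, these are the divide and color models of Steif and Tykesson [10].

Our theorem is that the attainable laws are exactly the coin-generated ones. The next section constructs systems for the coin-generated laws. The section after it shows that (2)–(5) force the formula (1), and we then deduce that no other laws are attainable.

## EXAMPLES

Consider these two laws for three hypotheses.

| $h$: | 000 | 011 | 101 | 110 | 100 | 010 | 001 |
|---|---|---|---|---|---|---|---|
| an even number true: | 1/4 | 1/4 | 1/4 | 1/4 | 0 | 0 | 0 |
| exactly one true: | 0 | 0 | 0 | 0 | 1/3 | 1/3 | 1/3 |

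The first is coin-generated. Toss a fair coin for $H_1$. Then toss another for $\{H_2,\overline H_3\}$ if $H_1$ is true, and for $\{H_2,H_3\}$ if it is false. Thus even logical dependence is sometimes harmless. The second law is of the kind Johnson considered, and we shall see that it is not attainable.

*Proposition 1.* Every coin-generated law is the law of an $\varepsilon$-system, for every $\varepsilon>0$.

*Proof.* Draw a procedure from the mixture and run it. Let $K_r$ record the procedure and the outcomes of its tosses before the $r$th. For $r=1,\dots,n$, provide $m_r$ evidence variables of *level* $r$. Each reports $K_r$. If there is an $r$th toss, each also reports an independent noisy copy of it, correct with probability $(1+\gamma)/2$.

The method for $H_i$ starts at the prior odds. When a finding contains a copy of the toss that settles $H_i$, as can be seen from $K_r$, the method multiplies the odds by $(1+\gamma)/(1-\gamma)$ or its reciprocal, according as the copy favors $H_i$ or $\overline H_i$. It ignores all other findings. This method is modular.

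Choose $\gamma>0$ so small that one multiplication changes a probability by at most $\varepsilon$. By the strong law of large numbers there is an $N$ such that, with probability at least $1-\varepsilon/2$, every $b_i$ stays within $\varepsilon$ of $h_i$ once it has used $N$ copies. Take $m_n=N$. Choose $m_{n-1},\dots,m_1$ successively so large that, with probability at least $1-\varepsilon/2$, for every $r$ at least $N$ findings of level $r$ precede all findings of higher level.

Suppose both events occur, and let $r$ be the highest level seen so far. The findings determine $K_r$, so noisy copies of earlier tosses add no information. There are three cases:

- If $H_i$ is settled after toss $r$, then $p_i=b_i=\pi_i$.
- If it is settled by toss $r$, then $p_i=b_i$ by Bayes' rule.
- If it is settled earlier, then $p_i=h_i$, which is within $\varepsilon$ of $b_i$.

This gives (3) and (5). Each change in $p_i$ is either one multiplication or a move to $h_i$ from within $\varepsilon$ of it, which gives (4). ∎

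None of our assumptions can simply be omitted, for every law would then be attainable. Without (4), one finding could report $h$. Without (5), the evidence could be irrelevant. Without (2), we could apply Bayes' rule to many independent weak reports of the $h_i$.

The random order is also needed. If the order could be prescribed, we could present levels $1,\dots,n$ in turn, with level $r$ reporting $h_1,\dots,h_{r-1}$ and noisy copies of $h_r$. The first finding of a level determines each $p_i$ outright. During the rest of the level, $p_i$ is an affine function of $p_r$ with coefficients known from each finding, and so it is updated by nondecreasing maps.

## NECESSITY OF THE PRODUCT FORMULA

In this section we consider a sequence of $\varepsilon$-systems with $\varepsilon\to0$, whose priors $\pi_i$ converge to limits in $(0,1)$. We fix one hypothesis $H$ and drop its index. Write $P_1=P(\cdot\mid H)$ and $P_0=P(\cdot\mid\overline H)$, and define $t(A)\in[-\infty,\infty]$ as in (1). The log-odds of $p(A)$ equal the prior log-odds plus $t(A)$. The value $t(A)$ does not depend on the order of $A$, and $t(\emptyset)=0$.

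Replacing $H$ by $\overline H$ and $b$ by $1-b$ preserves (2)–(5) and changes the sign of $t$. Every statement below therefore has a *mirror image*.

An event is *negligible* if its probability tends to $0$. We say that $x\lesssim y$ on an event if, for all constants $r<s$, the part of that event where $y\le r$ and $x\ge s$ is negligible. This relation is transitive. We write $x\approx y$ when it holds in both directions. Constants are fixed along the sequence of systems.

A *rule* is a set of strings, none of which is a proper prefix of another. Rules may vary with the system. For a rule $\mathcal S$, let $P_j[\mathcal S]$ be the $P_j$-probability that $X$ begins with a member of $\mathcal S$. The position where that member ends, when there is one, is a *stopping time*. A rule $R$ *cuts the block* $B$ at a stopping time $\tau$ if $B\in R$ and the part of $X$ after $\tau$ begins with $B$. The concatenations of members of two rules $\mathcal S$ and $R$ form a rule $\mathcal SR$. Events that mention a block include the requirement that it exist.

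*Lemma 1.* Consider either of the following moves:

(i) remove the block cut by a rule at a stopping time $\tau$, and reinsert it at a stopping time $\sigma\le\tau$;

(ii) remove the block cut by a rule at time $0$, and append it, reversed, at the end.

Let $X'$ be the resulting string. For any set $\mathcal B$, the probability that the move is possible and $(X',h)\in\mathcal B$ is at most $P((X,h)\in\mathcal B)$.

*Proof.* The probability of a pair $(X,h)$ is unchanged by permuting $X$, so it suffices to recover $X$ from $X'$. In case (i), the two strings agree up to $\sigma$, so we can locate $\sigma$ and read off the block by its rule. Deleting the block leaves a string that agrees with $X$ up to $\tau$, so we can locate $\tau$ and put the block back. In case (ii), we find the block by reading $X'$ backward. ∎

Call a string *regular* if the inequalities (3) and (4) hold along it. By Lemma 1, outside a negligible event, all prefixes of $X$ and of any fixed finite number of moved strings are regular. We use three consequences.

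*Comparison.* Suppose $A,B,AC,BC$ are regular, and $u<v$ are constants. Then

$$t(A)\lesssim u<v\lesssim t(B)\quad\Longrightarrow\quad t(AC)\lesssim t(BC). \tag{6}$$

Indeed, (3) gives $b(A)<b(B)$ outside a negligible event, and then (2) and (3) give $p(AC)\le p(BC)+2\varepsilon$.

*Summation.* For each string, $P_1[S]=e^{t(S)}P_0[S]$. We sum this over a rule, as in Wald's sequential analysis [11]. If $t\lesssim d$ on $\mathcal S$, then

$$P_1[\mathcal S]\le e^dP_0[\mathcal S]+o(1). \tag{7}$$

If $t\gtrsim d$, the reverse inequality holds, again up to $o(1)$. If $t$ is bounded on $\mathcal S$, then $P_0[\mathcal S]$ and $P_1[\mathcal S]$ are within a constant factor of each other.

*First passage.* For $z<0$, let $T_z$ be the rule consisting of the strings along which $t$ is first at most $z$ at the last finding. Define $T_z$ symmetrically for $z>0$. A block $B$ cut by $T_z$ at any stopping time has $t(B)\approx z$, since it is regular when moved to the front. Moreover:

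> **(F)** Let $W$ be the prefix of $X$ up to a stopping time, and let $z<0<u$ be constants. On the event that $t(W)\ge u$ and $H$ is false, $T_z$ cuts a block after $W$, except on a negligible event.

To see this, write $X=WY$. Move (ii) shows that $Y$ is regular. Comparing $\emptyset$ with $W$ in (6) gives $t(Y)\lesssim t(X)$. When $H$ is false, (5) says that $t(X)\to-\infty$ in probability, so $Y$ has a prefix in $T_z$.

The main step concerns evidence pointing in opposite directions.

*Lemma 2.* Let $A$ and $C$ be consecutive blocks cut by rules, starting at time $0$. Let $a$ and $c$ be constants of opposite signs. On the event $t(A)<a$, $t(C)<c$, we have $t(AC)\lesssim a+c$. By mirror image, the same holds with all three inequalities reversed.

*Proof.* Moving $C$ to the front if necessary, we may assume $a>0>c$. Fix $d>a+c$, and let $\mathcal W$ be the rule consisting of the strings $AC$ with $t(A)<a$, $t(C)<c$, and $t(AC)>d$. We must show that $\mathcal W$ is negligible. Comparing $C$ with $\emptyset$ gives $t(CA)\lesssim t(A)$. After removing a negligible part, we may therefore assume $d<t<a+1$ on $\mathcal W$.

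Choose $\eta>0$ with $\eta<-c$ and $3\eta<d-a-c$. Extend $AC$ along $X$ in three stages:

1. Continue until $t$ of the whole prefix first reaches or crosses $-\eta$, from whichever side it starts on. Call this prefix $N$.
2. Continue until $t$ of the whole prefix is first at least $a+\eta$. Call this prefix $M$.
3. Cut a block $B$ after $M$ by the rule $T=T_{c+\eta}$.

The possible $N$ and $M$ form rules $\mathcal N$ and $\mathcal M$. By (4), $t(N)\approx-\eta$ and $t(M)\approx a+\eta$.

By (5), and apart from a negligible event, stage 1 is completed when $H$ is false if it must go down, and when $H$ is true if it must go up. Since $t$ is bounded on $\mathcal W$, it suffices to prove that $\mathcal N$ is negligible.

In the same sense, stage 2 is completed when $H$ is true, by (5), and stage 3 is completed when $H$ is false, by (F). Summation now gives, with an error $o(1)$ at each equality,

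$$P_0[\mathcal MT]=P_0[\mathcal M]=e^{-a-\eta}P_1[\mathcal M]=e^{-a-\eta}P_1[\mathcal N]=e^{-a-2\eta}P_0[\mathcal N]. \tag{8}$$

We bound $P_1[\mathcal MT]$ from both sides. Compare $A$ with $M$, and then $C$ with $B$. By (6),

$$t(MB)\gtrsim t(AB)=t(BA)\gtrsim t(CA)>d.$$

The required regularity comes from moving $B$ to the end of $A$, moving $B$ to the front, and moving $C$ to the front. With (8), this gives

$$P_1[\mathcal MT]\ge e^{d-a-2\eta}P_0[\mathcal N]-o(1). \tag{9}$$

On the other hand, moving $B$ to the end of $N$ gives $P_1[\mathcal MT]\le P_1[\mathcal NT]$, by Lemma 1. If $B'$ is cut by $T$ directly after $N$, then comparing $N$ with $\emptyset$ gives $t(NB')\lesssim t(B')\approx c+\eta$. Hence, by (7),

$$P_1[\mathcal MT]\le e^{c+\eta}P_0[\mathcal NT]+o(1)\le e^{c+\eta}P_0[\mathcal N]+o(1). \tag{10}$$

Since $d-a-2\eta>c+\eta$, inequalities (9) and (10) force $P_0[\mathcal N]\to0$. As $t(N)\approx-\eta$, the rule $\mathcal N$ is negligible. ∎

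For evidence pointing in the same direction, we cancel the first block with an opposing one.

*Lemma 3.* Let $A$ be cut by a rule at time $0$, and let $C$ be the part of $X$ from the end of $A$ to a later stopping time. Suppose $a+c<d<d'$, where the constants $a,d,d'$ are all positive or all negative. Then the event

$$t(A)<a,\qquad t(C)<c,\qquad d<t(AC)<d'$$

is negligible.

*Proof.* Choose $\eta>0$ with $3\eta<\min(|a|,\,d-a-c)$, and put $z=-a-2\eta$. Then $z$ and $z\pm\eta$ have the sign opposite to that of $a$. Cut a block $B$ after $AC$ by $T_z$. The event is determined by the string $AC$, and $t(AC)$ is bounded on it. By (F) or its mirror image, it therefore suffices to treat the part of the event on which $B$ exists.

On that part, Lemma 2 applied to $AC$ and $B$ gives

$$t(ACB)\gtrsim d+z-\eta=d-a-3\eta>c.$$

Now move $B$ to the end of $A$. Lemma 2 gives $t(AB)\lesssim a+z+\eta=-\eta$. The strings $AB$ and $ABC$ are regular by this move, and $C$ is regular by move (ii). Comparing $AB$ with $\emptyset$, we obtain

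$$t(ABC)\lesssim t(C)<c.$$

Since $t(ABC)=t(ACB)$, the two bounds can both hold only on a negligible event. ∎

*Proposition 2.* Let $A$ be cut by a rule at time $0$, write $X=AY$, and fix $L>0$. On the event $|t(A)|\le L$:

(a) outside a negligible event, $Y$ has a prefix with $|t|\ge1$;

(b) if $C$ is cut after $A$ by a rule, then on the event that also $|t(C)|\le L$, we have $t(AC)\approx t(A)+t(C)$.

*Proof.* Fix $c>0$. Apply Lemma 3 with $a=L+1$, $d=L+c+2$, and $d'=d+1$ to the first prefix $Y'$ of $Y$ with $t(AY')>d$. By (4), the condition $t(AY')<d'$ fails only negligibly. Thus, outside a negligible event:

> **(G)** Along the prefixes $Y'$ of $Y$, the value $t(AY')$ does not exceed $L+c+2$ before $t(Y')$ has reached $c$.

Taking $c=1$ and using (5) proves (a) when $H$ is true. The mirror image proves it when $H$ is false.

For (b), we first bound $t(AC)$. Let $C^*$ be $C$, stopped early if $t$ reaches $L+1$ along it. This is again a block cut by a rule. Either $C^*=C$, or (6) compares $C$ with $C^*$; in both cases $t(CA)\lesssim t(C^*A)$. Outside a negligible event, $t<L+2$ on all prefixes of $C^*$. So (G) gives $t(AC)\lesssim 2L+4$.

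Next let $a,c$ be nonzero constants. We claim that $t(AC)\lesssim a+c$ on the part of our event where $t(A)<a$ and $t(C)<c$.

- If the signs are opposite, this is Lemma 2.
- If both are positive, use Lemma 3 with any $d>a+c$ and with $d'>\max(d,2L+4)$.
- If both are negative, then $t(CA)\lesssim t(A)<a$ by (6). Use Lemma 3 with $d'=a/2$ and any $d\in(a+c,\,a/2)$.

Letting $(a,c)$ range over an arbitrarily fine finite grid gives $t(AC)\lesssim t(A)+t(C)$. The mirror image gives the opposite bound. ∎

Thus, whatever calculus a system was built with, the posterior probabilities that it follows combine by (1).

## IMPOSSIBILITY OF MODULAR UPDATING

*Theorem.* A law $\mu$ on $\{0,1\}^n$ with all marginal probabilities in $(0,1)$ is attainable if and only if it is coin-generated. Consequently, if $\mu$ is not coin-generated, there is an $\varepsilon>0$, depending only on $\mu$, for which no $\varepsilon$-system has law $\mu$.

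We first determine what follows when (1) holds exactly for several hypotheses at once. We use de Finetti's theorem in the following form [12, Chapter 1]. The empirical distributions of an infinite exchangeable sequence in a compact metric space converge almost surely to a random probability measure $\rho$. Given $\rho$, the terms are independent with law $\rho$. The law of $\rho$ is the only mixing law that represents the sequence in this way.

*Lemma 4.* Let $h\in\{0,1\}^n$ be random with $P(h_i=1)=\pi_i\in(0,1)$. Let $y_1,y_2,\dots\in[-1,1]^n$ be exchangeable given $h$, with limiting empirical distribution $\rho$. Suppose that for all $i$ and $k$,

$$\frac{P(h_i=1\mid y_1,\dots,y_k)}{P(h_i=0\mid y_1,\dots,y_k)}=\frac{\pi_i}{1-\pi_i}\exp\sum_{l\le k}y_{l,i}. \tag{11}$$

Call $i$ *active* if the coordinate function $x_i$ is not zero $\rho$-almost everywhere. Then, up to a null set, the values of $\rho$ fall into finitely many classes $\Omega$ with the following properties. On each class, the set $J$ of active indices is constant and $h_J$ is a function of $\rho$. Given $\rho\in\Omega$, the law of $h_J$ is that of a coin procedure with priors $\pi_J$.

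*Proof.* For a function $u$, write $e^u\rho$ for the measure with density $e^u$ relative to $\rho$. Equalities between functions are meant $\rho$-almost everywhere. The inequality of arithmetic and geometric means gives:

> **(H)** If $e^u\rho$, $e^v\rho$, and $e^{(u+v)/2}\rho$ are all probability measures, then $u=v$.

Fix $i$, and let $\nu_0,\nu_1$ be the laws of $\rho$ given $h_i=0$ and $h_i=1$. By (11) and Bayes' rule, for every $k$,

$$\int\rho^{\otimes k}\,\nu_1(d\rho)=\int(e^{x_i}\rho)^{\otimes k}\,\nu_0(d\rho).$$

Taking total masses for $k=1,2$ shows that, under $\nu_0$, the mass of $e^{x_i}\rho$ has mean $1$ and variance $0$. So $e^{x_i}\rho$ is $\nu_0$-almost surely a probability measure. By uniqueness of the mixing law, $\nu_1$ is the image of $\nu_0$ under $\rho\mapsto e^{x_i}\rho$.

If $i$ is active, (H) shows that $e^{x_i}\rho$ and $e^{-x_i}\rho$ cannot both be probability measures. Almost surely, then, exactly one of them is: the first if $h_i=0$, and the second if $h_i=1$. This makes $h_i$ a function of $\rho$. Call that probability measure $f_i\rho$. The map $f_i$ is an involution that reverses $h_i$.

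Let $\nu$ be the unconditional law of $\rho$. For any measurable set $S$ of measures on which $i$ is active and $h_i=0$,

$$\nu(f_iS)=\frac{\pi_i}{1-\pi_i}\,\nu(S). \tag{12}$$

In particular, $f_i$ preserves $\nu$-null sets. Also $f_i\rho$ has the same null sets as $\rho$, and hence the same active indices. After discarding a $\nu$-null set, we may apply the maps $f_i$ for active $i$ in any succession.

Now let $i$ and $j$ be active. Write $f_i\rho=e^u\rho$ and $f_j\rho=e^v\rho$, where $u=\pm x_i$ and $v=\pm x_j$. We claim that $f_i$ reverses $h_j$ if and only if $x_i=\pm x_j$.

If $x_i=\pm x_j$, then $u=\pm v$, and (H) excludes $u=-v$. Thus $f_i\rho=f_j\rho$, and $h_j$ is reversed.

Conversely, suppose $f_i$ reverses $h_j$. Then $f_jf_i\rho=e^{u-v}\rho$, and $f_if_jf_i\rho$ is either $e^{-v}\rho$ or $e^{2u-v}\rho$. In the first case, (H) applied to the exponents $-v,v$ gives $v=0$, although $j$ is active. In the second case, (H) applied to the exponents $2u-v,v$ gives $u=v$. This proves the claim.

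Classify the measures $\rho$ by their active set and by which relations $x_i=x_j$ and $x_i=-x_j$ hold among the active indices. Each class $\Omega$ is preserved by the maps $f_i$. The relations divide $J$ into clusters. Within a cluster, $h_i=h_j$ if $x_i=x_j$, and $h_i=1-h_j$ if $x_i=-x_j$. So $h_J$ is described by one bit for each cluster.

By the claim, $f_i$ reverses the bit of the cluster containing $i$ and no other. By (12), changing that bit so that $h_i$ goes from $0$ to $1$ multiplies the probability by $\pi_i/(1-\pi_i)$, whatever the other bits are. Given $\Omega$, the bits are therefore independent, and every $i\in J$ has $P(h_i=1\mid\Omega)=\pi_i$. In particular, the literals identified within a cluster have a common prior. Tossing one coin for each cluster is the required procedure. ∎

Lemma 4 does not finish the proof, because evidence about some hypotheses may accumulate arbitrarily more slowly than evidence about others. We handle these by induction.

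*Proof of the theorem.* Proposition 1 gives one direction. For the other we use induction on $n$; every law is coin-generated when $n=1$. Take $\varepsilon$-systems with $\varepsilon\to0$ whose laws converge to $\mu$.

Let $t_i$ be the function $t$ for $H_i$. Let $R$ be the rule that stops when $\max_i|t_i|$ is first at least $1$. Use it repeatedly to cut $X$ into blocks $A_1,A_2,\dots$. Each block is regular when moved to the front, so $\max_i|t_i(A_l)|\approx1$. Proposition 2 and induction on $k$ show that, for each fixed $k$, the first $k$ blocks exist outside a negligible event, and

$$t_i(A_1\cdots A_k)\approx\sum_{l\le k}t_i(A_l)\qquad(1\le i\le n). \tag{13}$$

Let $y_l$ be the vector $(t_i(A_l))_i$, with its coordinates truncated to $[-1,1]$. Let $q_k$ be the conditional law of $h$ given the string $A_1\cdots A_k$. Give these fixed default values if the blocks do not exist. All these variables take values in compact sets, so along a subsequence

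$$(h,\ y_1,q_1,\ y_2,q_2,\ \dots)$$

converges in distribution. We use the same letters for the limit, and let $\mathcal F_k$ be generated by $y_1,q_1,\dots,y_k,q_k$. The limit has four properties.

1. The law of $h$ is $\mu$, the $y_l$ are exchangeable given $h$, and $\max_i|y_{l,i}|=1$. Exchangeability follows from Lemma 1, since interchanging adjacent blocks is a move that is its own inverse.

2. The conditional law of $h$ given $\mathcal F_k$ is $q_k$. Indeed, for each $w\in\{0,1\}^n$ and each continuous function $g$ of $y_1,q_1,\dots,y_k,q_k$, the expectation of $(1_{h=w}-q_k(w))g$ is $o(1)$ before the limit.

3. By (13), the odds on $h_i=1$ under $q_k$ equal the right side of (11). With property 2, this gives (11).

4. For every nonempty proper subset $I$ of the indices, the marginal $q_k|_I$ is almost surely coin-generated.

To prove property 4, return to the systems and condition on $W=A_1\cdots A_k$. The remaining findings still arrive in uniformly random order, and the methods $b_i(W\,\cdot\,)$ satisfy (2). By Markov's inequality, outside a negligible set of strings $W$, these data form a $\sqrt\varepsilon$-system for the hypotheses in $I$, with law $q_k|_I$. Hence, for every $\eta>0$, the limiting $q_k|_I$ almost surely belongs to the closure of the set of laws of $\eta$-systems. Its marginal probabilities lie in $(0,1)$ by property 3. It is therefore attainable, and the induction hypothesis applies.

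Now apply Lemma 4, and fix a class $\Omega$ of positive probability. Its active set $J$ is nonempty by property 1. Let $I$ be the complement of $J$, and suppose $I$ is nonempty. On the event $\rho\in\Omega$, we have $y_{l,i}=0$ for all $l$ and all $i\in I$. By properties 3 and 4, $q_k|_I\in\mathcal C(\pi_I)$ there for every $k$.

By martingale convergence, $q_k$ tends to the conditional law $q_\infty$ of $h$ given $\mathcal F_\infty=\sigma(\bigcup_k\mathcal F_k)$. Since $\mathcal C(\pi_I)$ is closed, $q_\infty|_I\in\mathcal C(\pi_I)$ on that event. The measure $\rho$ is $\mathcal F_\infty$-measurable and determines $h_J$. The law of $h_I$, given $\rho\in\Omega$ and any value of $h_J$, is thus an average of members of $\mathcal C(\pi_I)$. By convexity it belongs to $\mathcal C(\pi_I)$.

We can now generate $\mu$. Choose the class $\Omega$ at random, toss the coins of Lemma 4 to settle $h_J$, and then run a randomly chosen coin procedure for any remaining hypotheses. Making all the random choices of procedure in advance exhibits $\mu$ as a member of $\mathcal C(\pi)$. ∎

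*Corollary.* Let $\mu$ be attainable.

(a) If $\pi_j\notin\{\pi_i,1-\pi_i\}$ whenever $i\ne j$, the hypotheses are mutually independent.

(b) If two of the hypotheses are mutually exclusive, those two are exhaustive.

(c) If one of the hypotheses implies another, the two are equivalent.

*Proof.* In (a), each toss settles a single hypothesis, so every procedure yields the product law.

For (b) and (c), discard the other hypotheses and apply the theorem to the pair, say $H_1,H_2$. Their law is a mixture of laws under which they are independent, identical, or complementary. Only the complementary kind gives $P(H_1H_2)=0$, and only the identical kind gives $P(H_1\overline H_2)=0$. ∎

## DISCUSSION

Take three or more exclusive hypotheses with positive prior probabilities. By Proposition 1, any one of them can be served by a modular method, given suitable evidence. By the corollary, no two of them can be served together to arbitrary accuracy. Whenever the evidence is sufficiently gradual and conclusive, at least one of the two beliefs will, with probability bounded away from zero, be wrong by a fixed amount at some stage. Neither the choice of calculus, nor tuning, nor a fortunate dependence among the findings can prevent this. The same is true of a disease and the broader class to which it belongs, and of any two correlated hypotheses whose priors are neither equal nor complementary.

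The result has two limitations. First, the proof uses compactness, and so it gives no numerical value for the unavoidable error. The bound depends on the prior law, though not on the number of findings, their distribution, or the methods used. Second, the theorem concerns gradual, conclusive evidence. It therefore does not contain Johnson's theorem, which applies to evidence of any strength but requires exact independence.

Johnson recommended keeping independence given each hypothesis and abandoning independence given its negation. Under that model, exact inference among exclusive, exhaustive hypotheses multiplies each belief by a likelihood and then normalizes. The normalization makes the revision of one belief depend on the others, so it falls outside (2). Our theorem shows that some such departure from modularity is indispensable for every prior that is not coin-generated.
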